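# An Exact Boundary Between Convergence and Cycling for Learning with Smooth Unbiased Weight Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Su and Sum stated that gradient descent with weight decay, Langevin noise, and additive and multiplicative weight noise has an objective function whose gradient tends to zero. We determine for which weight noise such a theorem can hold. Consider $n\ge2$ weights, Robbins–Monro step sizes, and any unbiased weight noise that depends smoothly on the weights and whose variance grows at most quadratically. Call the noise *projective* if, for every vector $\zeta$, the law of the noisy projection $\zeta^T\tilde x$ depends on the weights $x$ only through $\zeta^Tx$. For projective noise, the theorem holds for every loss with bounded first and second derivatives. For every other noise, we construct a smooth compactly supported loss on which the weights approach a limit cycle with positive probability. If $n\ge3$, this also happens for a convex loss, a weighted sum of $2n+1$ logistic terms with offsets. When the weights are perturbed independently, only additive noise is projective. For the noise of Su and Sum with both variances positive, a Lipschitz $C^3$ loss has an objective function if and only if it is a sum of functions of single weights.**

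***Keywords*— additive noise, multiplicative noise, weight noise injection, objective function, limit cycle**

## 1. INTRODUCTION

Weight noise has long been injected during training to make neural networks tolerant to faults [2]. Its analysis usually has two steps. One first finds a function whose gradient is the mean update, and then uses this objective function to prove convergence. An [5] studied the objective function for additive weight noise (AWN). Ho, Leung and Sum studied AWN and multiplicative weight noise (MWN) for RBF networks [12] and multilayer perceptrons [9, 13]. They also stressed that the function being minimized need not be the expected error of the noisy network [10, 13].

Su and Sum [3] applied the two steps to a general bounded Lipschitz loss, with AWN, MWN and Langevin noise present together. Their objective function contains a line integral whose independence of the path is not verified. Two questions follow. For which losses does their objective function exist? For which noise can their theorems hold for all losses?

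Related work either treats a particular noise or lets the noise be chosen together with the loss. Khaled and Richtárik [1] analyze unbiased perturbations that are small relative to the inverse condition number. Straight-through training with quantized weights is examined in [17]. Chaudhari and Soatto [16] describe circulation caused by anisotropic gradient noise at a fixed step size, where the mean update is still a gradient. Performative prediction [11] allows general state-dependent distributions, and its hardness results [7] are worst-case over those distributions. We know of no earlier result that decides, for each given noise, whether learning converges on all losses.

In this paper, we answer the first question, and we answer the second for smooth unbiased noise under assumptions (N1) and (N2) below. Under the hypotheses of [3], the objective function exists only when no two weights interact in the loss (Theorem 1). The noise models that give every loss an objective function are the projective ones (Theorems 2 and 4). They include additive noise, a random gain shared by all weights, and further examples (Theorem 3). The main result, Theorem 4, shows that no other proof technique can extend convergence beyond this class. Every other noise, however small, has a loss with an attracting cycle. With three or more weights, the loss can be taken to be that of a weighted logistic regression with offsets.

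Section 2 sets up the model. Section 3 treats the objective function and then convergence. Section 4 concludes.

## 2. MODEL

Throughout, $n\ge2$. Unless stated otherwise, a *loss* is a $C^2$ function $F:R^n\to R$ with bounded first and second derivatives. The learning algorithm starts from a fixed $x(0)$ and is given by

$$x(t+1)=x(t)-\mu_tg(t),\qquad g(t)=\nabla F(\tilde x(t))+\lambda\tilde x(t)+\alpha e+b_L(t). \tag{1}$$

Here $\lambda>0$, $\alpha\in R$ and $e=(1,\dots,1)^T$. The Langevin noise $b_L(t)$ is an independent Gaussian vector with mean zero and covariance $S_LI$, where $S_L>0$. The step sizes are deterministic and satisfy

$$\mu_t>0,\qquad \sum_t\mu_t=\infty,\qquad\sum_t\mu_t^2<\infty .$$

Given the past, the noisy weight vector $\tilde x(t)$ is drawn from a law that depends only on $x(t)$. We call this family of laws the *noise*, and write $E_x$ for the expectation over $\tilde x$ when the weight vector is $x$. The noise in [3] is

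$$\tilde x=x+b_A+b_M\otimes x, \tag{2}$$

where $\otimes$ is the elementwise product and $b_A,b_M$ are independent centered Gaussian vectors with covariances $S_AI$ and $S_MI$.

For a $C^k$ function $f$, put

$$|f|_k=\max_{|\beta|\le k}\ \sup_y\frac{|\partial^\beta f(y)|}{1+\|y\|^2}.$$

Every noise in this paper is assumed to satisfy two conditions.

- **(N1)** $E_x[\tilde x]=x$ and $E_x\|\tilde x\|^2\le C(1+\|x\|^2)$.
- **(N2)** For each $k\ge0$, if $|f|_k<\infty$, then $x\mapsto E_x[f(\tilde x)]$ is $C^k$. Its $C^k$ norm on any ball is at most $C|f|_k$, where $C$ depends on $k$ and the ball.

By the chain rule and dominated convergence, (N2) holds if $\tilde x=T(x,b)$, where $b$ has a fixed law, $T$ is smooth in $x$, and $\sup_{\|x\|\le R}\|\partial_x^\beta T\|$ has finite moments of all orders for all $R$ and $\beta$. This covers (2), as well as Bernoulli, uniform and log-normal gains.

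The *mean update* of (1) is

$$G(x)=E_x[\nabla F(\tilde x)]+\lambda x+\alpha e. \tag{3}$$

An *objective function* is a function $V$ with $\nabla V=G$. The convergence statement of [3] is that $G(x(t))\to0$ with probability one.

A noise is *additive* if the law of $\tilde x-x$ does not depend on $x$. It is *projective* if, for every $\zeta\in R^n$, the law of $\zeta^T\tilde x$ depends on $x$ only through $\zeta^Tx$. In other words, for a neuron with a given input $\zeta$, the clean net input determines the law of the noisy net input.

## 3. EFFECT OF NOISE

### 3.1. Objective Function

We first fix the noise (2) and vary the loss. Expanding to second order, Su and Sum obtain an objective function containing the term

$$-S_M\int x\otimes\mathbf{diag}\{H(x)\}\cdot dx, \tag{4}$$

where $H$ is the Hessian of $F$. Call $F$ *separable* if $F(x)=\sum_if_i(x_i)$. The next theorem treats both the expansion and the exact mean update.

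**Theorem 1** *Let $F$ be Lipschitz and $C^3$.*

*(a) The integral in (4) is independent of the path if and only if $F$ is separable.*

*(b) For the noise (2) with $S_A,S_M>0$, an objective function exists if and only if $F$ is separable.*

**Proof:** If $F$ is separable, the $i$th component of either vector field depends on $x_i$ alone, so both fields are gradients. We prove the converses. Let $K$ be the Lipschitz constant, and let subscripts on $F$ denote partial derivatives.

(a) Path independence gives $x_iF_{iij}=x_jF_{ijj}$ for $i\ne j$. Fix the other coordinates and write $(s,v)=(x_i,x_j)$. The identity says that $F_{ij}(\rho s,v/\rho)$ does not depend on $\rho>0$. Integrating in $v$, we obtain

$$F_i(s,v)-F_i(s,0)=\rho\,\big[F_i(\rho s,v/\rho)-F_i(\rho s,0)\big].$$

The right side is at most $2K\rho$ in absolute value. Letting $\rho\to0$ shows that $F_i$ does not depend on $x_j$.

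(b) Rescale so that $S_A=1$, and write $S=S_M$. Let $Z$ be standard Gaussian in $R^n$. Let $He_\beta$ be the products of monic Hermite polynomials, and put $c_\beta=E[F(Z)He_\beta(Z)]$. Gaussian integration by parts gives

$$E[F_i(Z)He_\beta(Z)]=c_{\beta+e_i},\qquad |c_{\beta+e_i}|\le K\sqrt{\beta!}.$$

The generating function of the Hermite polynomials then gives $E[F_i(y+Z)]=\sum_\beta c_{\beta+e_i}y^\beta/\beta!$.

Put $m_k=E(1+b_{M1})^k$ and $m_\beta=\prod_lm_{\beta_l}$. Since $E|1+b_{M1}|^k\le C^k\sqrt{k!}$, we may substitute $y=x+b_M\otimes x$ and take expectations term by term when $x$ is small:

$$E_x[F_i(\tilde x)]=\sum_\beta c_{\beta+e_i}\,m_\beta\,\frac{x^\beta}{\beta!}.$$

We have $m_0=m_1=1$ and $m_{k+1}=m_k+kSm_{k-1}$, so the ratios $r_k=m_k/m_{k-1}$ are positive. If $G$ is a gradient, comparing the coefficients of $\partial_jG_i$ and $\partial_iG_j$ gives $c_\beta m_{\beta-e_i}=c_\beta m_{\beta-e_j}$ whenever $\beta_i,\beta_j\ge1$. Thus

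$$c_\beta\ne0,\quad \beta_i,\beta_j\ge1\quad\Longrightarrow\quad r_{\beta_i}=r_{\beta_j}. \tag{5}$$

The recursion for $m_k$ yields

$$r_{k+2}=1+\frac{(k+1)S\,r_k}{r_k+kS}.$$

The right side increases with $r_k$. For any fixed $R$ and all large $k$, it is at least $\min(r_k,R)+1/2$. Hence $r_k\to\infty$, and each value is taken only finitely often.

Now fix $i$ and $k\ge1$, and consider $E[F_i(y_1,\dots,Z_i,\dots,y_n)He_{k-1}(Z_i)]$ as a function of the other $n-1$ coordinates. It is bounded, and its Hermite coefficients are the $c_\beta$ with $\beta_i=k$. By (5), only finitely many of these are nonzero. The function is therefore a bounded polynomial, hence a constant. So $c_\beta=0$ whenever $\beta$ has at least two nonzero entries. By completeness of the Hermite polynomials, each $F_i$ depends on $x_i$ alone. **Q.E.D.**

Next we allow all losses and vary the noise.

**Theorem 2** *If the noise is projective, every loss has the objective function $V(x)=\int_0^1x^TG(sx)\,ds$, and $V$ is $C^2$.*

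**Proof:** It suffices to show that $E_x[\nabla F(\tilde x)]$ has zero integral around every closed polygon. Suppose first that $F$ is smooth with compact support. Write $F(y)=\int\hat F(\zeta)\exp(\mathrm i\zeta^Ty)\,d\zeta$, with $\hat F$ rapidly decreasing. Then

$$E_x[\nabla F(\tilde x)]=\int \mathrm i\hat F(\zeta)\,\zeta\,E_x[\exp(\mathrm i\zeta^T\tilde x)]\,d\zeta .$$

For each $\zeta$, the integrand is $\zeta$ times a continuous function of $\zeta^Tx$, so it is a gradient in $x$. Fubini's theorem gives the claim.

For a general loss, mollification and cutoff give smooth compactly supported functions whose gradients are uniformly bounded and converge pointwise to $\nabla F$. Dominated convergence gives the claim again. Finally, $G$ is $C^1$ by (N2). **Q.E.D.**

The basic example is the *common-gain noise*

$$\tilde x=ax+\xi, \tag{6}$$

where $(a,\xi)\in R\times R^n$ has a fixed law with finite moments, $E[a]=1$ and $E[\xi]=0$. Its objective function is

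$$V(x)=E\left[\frac{F(ax+\xi)-F(\xi)}{a}\right]+\frac\lambda2\|x\|^2+\alpha e^Tx,$$

with the quotient read as $x^T\nabla F(\xi)$ when $a=0$. If $a=1+b_{M1}$ and $\xi=b_A$, each single weight has exactly the law it has in (2). The obstruction in Theorem 1 thus comes from giving different weights different gains.

**Theorem 3** *(a) The covariance matrix of a projective noise has the form*

$$\Sigma(x)=\Sigma_0+v_0x^T+xv_0^T+Sxx^T \tag{7}$$

*for a constant matrix $\Sigma_0$, vector $v_0$ and scalar $S$.*

*(b) A projective noise with $S=0$ is additive. In particular, a projective noise is additive if some fixed pair of components of $\tilde x$ is uncorrelated for every $x$.*

*(c) A projective noise whose laws are all Gaussian has the form (6).*

*(d) Let $b$ be uniform on the unit sphere of $R^n$. The noise $\tilde x=x+(I+xx^T)^{1/2}b$ is projective but is not of the form (6).*

**Proof:** (a) By (N2), $\Sigma$ is smooth. Since $\zeta^T\Sigma(x)\zeta$ depends on $x$ only through $\zeta^Tx$, the quadratic forms $Q_i(\zeta)=\zeta^T(\partial_i\Sigma)\zeta$ satisfy $\zeta_jQ_i=\zeta_iQ_j$. Hence $Q_i=2\zeta_i\,v(x)^T\zeta$ for one smooth vector $v(x)$. That is, $\partial_i\Sigma=e_iv^T+ve_i^T$.

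Equality of mixed derivatives gives $\zeta_i(\partial_jv)^T\zeta=\zeta_j(\partial_iv)^T\zeta$, so $\partial_jv=S(x)e_j$ for one scalar $S(x)$. Differentiating again gives $(\partial_iS)e_j=(\partial_jS)e_i$, so $S$ is constant. Thus $v=v_0+Sx$, and (7) follows.

(b) If $S=0$, the trace of $\Sigma$ is affine and nonnegative, hence constant. So $\psi(x,\zeta)=E_x[\exp(\mathrm i\zeta^T(\tilde x-x))]$ is Lipschitz in $\zeta$, uniformly in $x$. Given $x,x'$ and linearly independent $\zeta,\zeta'$, choose $y$ with $\zeta^Ty=\zeta^Tx$ and $\zeta'^Ty=\zeta'^Tx'$. Then

$$|\psi(x,\zeta)-\psi(x',\zeta')|=|\psi(y,\zeta)-\psi(y,\zeta')|\le C\|\zeta-\zeta'\|.$$

Letting $\zeta'\to\zeta$ shows that $\psi$ does not depend on $x$. If $\Sigma_{ij}\equiv0$ for some $i\ne j$, the coefficient of $x_ix_j$ in (7) gives $S=0$.

(c) The matrix $\begin{pmatrix}S&v_0^T\\v_0&\Sigma_0\end{pmatrix}$ has a nonnegative quadratic form on the vectors $(\zeta^Tx,\zeta)$, which are dense in $R^{n+1}$. Let $(a-1,\xi)$ be centered Gaussian with this covariance. Then $ax+\xi$ has mean $x$ and covariance (7).

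(d) The variable $\zeta^T(\tilde x-x)$ has the law of $(\|\zeta\|^2+(\zeta^Tx)^2)^{1/2}b_1$, so the noise is projective. Suppose it had the form (6), and put $Y=(a-1,\xi)$. Then $y^TY$ has the law of $\|y\|b_1$ for a dense set of $y\in R^{n+1}$, hence for all $y$. So the law of $Y$ is invariant under orthogonal maps.

Taking $x=0$ gives $\|\xi\|=1$. By symmetry, the squares of any $n$ coordinates of $Y$ sum to one, so every coordinate has square $1/n$. This is impossible because $b_1$ has no atoms. **Q.E.D.**

For a smooth, rapidly decreasing density $p(x,y)$ of $\tilde x$, projectivity reads $\partial_{x_i}\partial_{y_j}p=\partial_{x_j}\partial_{y_i}p$. These are John's equations [4] for the X-ray transform $p(x,y)=\int\rho(a,y-ax)\,da$. Part (d) is in the spirit of the fact that a function can have nonnegative line integrals without being nonnegative.

### 3.2. Convergence

A mean update that is not a gradient might still decrease some other function, and learning might still converge. We now show that no noise has this property for all losses. Lemmas 1 and 2 pass from the differential equation $\dot x=-G(x)$ to the algorithm. Lemmas 3 and 4 turn any bounded nonconstant smooth function on a plane into an oscillator. We then obtain such a function from a failure of projectivity.

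The first lemma is a standard supermartingale argument in the manner of [6].

**Lemma 1** *Let $F$ be a loss, and let $W$ be a $C^2$ function with $D=\nabla W^TG\ge0$. With probability one, $x(t)$ is bounded, $W(x(t))$ converges, and $D(x(t))\to0$.*

**Proof:** Since $\nabla F$ is bounded, there is $R$ with $x^TG(x)\ge0$ for $\|x\|\ge R$. The function $Y(x)=1+\max(\|x\|-R,0)^2$ has a Lipschitz gradient, and $\nabla Y^TG\ge0$. By (N1),

$$E[Y(x(t+1))\mid x(t)]\le(1+C\mu_t^2)\,Y(x(t)).$$

The supermartingale convergence theorem shows that $x(t)$ is bounded with probability one. Iterating the inequality also gives

$$E\big[\|g(t)\|^2\mid x(t_0)\big]\le C(1+\|x(t_0)\|^2)\qquad(t\ge t_0), \tag{8}$$

with $C$ independent of $t$ and $t_0$.

Put $\Delta(t)=g(t)-G(x(t))$. With probability one, the series

$$\sum_t\mu_t^2\|g(t)\|^2,\qquad\sum_t\mu_t\Delta(t),\qquad\sum_t\mu_t\nabla W(x(t))^T\Delta(t)$$

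all converge. The first has finite expectation by (8). The other two have conditionally centered terms with summable conditional variances. Taylor's formula along the bounded path now shows that $\sum_t\mu_tD(x(t))<\infty$ and that $W(x(t))$ converges. Moreover, uniformly in $s>t$,

$$x(s)-x(t)=-\sum_{i=t}^{s-1}\mu_iG(x(i))+o(1)\qquad(t\to\infty). \tag{9}$$

Suppose $D(x(t))\ge2\epsilon>0$ for infinitely many $t$. By (9) and uniform continuity, there is $\rho>0$ such that, for all large such $t$, we have $D(x(s))\ge\epsilon$ while $\sum_{i=t}^{s-1}\mu_i\le\rho$. Every tail of $\sum\mu_tD(x(t))$ is then at least $\epsilon\rho$, a contradiction. **Q.E.D.**

A *stable cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie strictly inside the unit circle. Nearby solutions approach it exponentially fast.

**Lemma 2** *Let $F$ be a loss such that $G$ is smooth and $\dot x=-G(x)$ has a stable cycle $\Gamma$. For every $x(0)$, with positive probability,*

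$$\mathrm{dist}(x(t),\Gamma)\to0,\qquad\liminf_{t\to\infty}\|G(x(t))\|>0,\qquad x(t)\text{ has no limit}. \tag{10}$$

**Proof:** Let $\varphi_s$ be the flow and $d(x)=\mathrm{dist}(x,\Gamma)$. For large $T$, the function $W_0(x)=\int_0^Td(\varphi_sx)^2ds$ is smooth on a small closed neighborhood $N$ of $\Gamma$. It vanishes there only on $\Gamma$, and

$$\nabla W_0^TG=d(x)^2-d(\varphi_Tx)^2\ge d(x)^2/2 .$$

Let $2m=\min_{\partial N}W_0>0$. Choose a smooth $\chi$ with $\chi(0)=0$, $\chi'>0$ on $[0,m)$ and $\chi=1$ on $[m,\infty)$. Put $W=\chi(W_0)$ on $N$ and $W=1$ elsewhere. Then $W$ has a bounded Hessian, and $D=\nabla W^TG$ is nonnegative everywhere and positive where $0<W<1$.

By Lemma 1, $W(x(t))$ has a limit $W_\infty$. Taylor's formula and (8) give

$$E[W_\infty\mid x(t_0)]\le W(x(t_0))+C(1+\|x(t_0)\|^2)\sum_{t\ge t_0}\mu_t^2 .$$

For large $t_0$, the right side is below one whenever $W(x(t_0))<1/2$. This event has positive probability because $S_L>0$. Hence $W_\infty<1$ with positive probability. In that case every limit point has $W<1$ and $D=0$, so it lies on $\Gamma$. Since $G$ has no zero on $\Gamma$, the second claim in (10) follows, and (9) gives the third. **Q.E.D.**

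We use three classical facts about smooth differential equations.

- **(F1)** A stable cycle persists under any perturbation of the vector field that is small enough in $C^1$ near the cycle [8].
- **(F2)** If $\dot z=X(z,0)$ has a stable cycle, then so does the system $\dot z=X(z,w)$, $\dot w=-Mw+Y(z,w)$ for all large $M$. This is a case of Fenichel's singular perturbation theory [15], with small parameter $1/M$.
- **(F3)** Suppose a planar field has an equilibrium at the origin with nonzero imaginary eigenvalues and first Lyapunov coefficient $A<0$. Adding $\eta$ times the identity field creates a stable cycle for all small $\eta>0$. When the linear part is a rotation, $A$ is a polynomial in the second and third derivatives at the origin and the inverse frequency. For $\dot X=-Y+f(X,Y)$, $\dot Y=X$, with $f$ and $\nabla f$ zero at the origin,
$$16A=f_{XXX}+f_{XYY}+f_{XY}(f_{XX}+f_{YY}).$$
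This is the Hopf theorem; see Theorem 3.4.2 and formula (3.4.11) in [8].

Let $u$ be a smooth function on a plane, with subscripts denoting derivatives in orthonormal coordinates. Where $u_2\ne0$, define

$$\Lambda(q)=u_{111}+q\,u_{122}-(1+q)\frac{u_{12}(u_{11}+q\,u_{22})}{u_2}.$$

For a sign $\sigma=\pm1$ and a symmetric matrix $B$, consider

$$\dot z=-Bz-\sigma\,(u(z)-u(0))\,e_1. \tag{11}$$

The limit $q\to0$ in the next lemma is the singular Hopf regime of van der Pol type oscillators [14].

**Lemma 3** *Suppose $u_2\ne0$ at the origin, and evaluate all derivatives there.*

*(a) If $\Lambda(q)\ne0$ for some $q>0$, then (11) has a stable cycle for some $\sigma$ and some symmetric $B$.*

*(b) If $u_1\Lambda(0)<0$, this holds with $B$ positive definite.*

**Proof:** (a) Choose $\sigma$ with $\sigma\Lambda(q)>0$. Reflecting $z_2$ does not change $\Lambda$, so we may assume $h=\sigma u_2/(1+q)>0$. Take

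$$B_0=\begin{pmatrix}-\sigma u_1&-qh\\-qh&0\end{pmatrix},\qquad\omega=\sqrt q\,h .$$

Let $r(z)=u(z)-u(0)-u_1z_1-u_2z_2$. With $B=B_0$, system (11) is

$$\dot z_1=-hz_2-\sigma r(z),\qquad\dot z_2=qhz_1 .$$

Put $z_1=\omega X$ and $z_2=\omega\sqrt q\,Y$, and multiply time by $\omega$. We obtain

$$\dot X=-Y-\sigma\omega^{-2}r(\omega X,\omega\sqrt q\,Y),\qquad\dot Y=X. \tag{12}$$

By (F3),

$$16A=-\sigma\omega(u_{111}+qu_{122})+\sqrt q\,u_{12}(u_{11}+qu_{22})=-\sigma\omega\Lambda(q)<0 .$$

So $B=B_0-\eta I$ gives a stable cycle for small $\eta>0$.

(b) Take $\sigma=-\mathrm{sign}(u_1)$, so that $\sigma\Lambda(0)>0$, and let $q\to0$. Replace $B_0$ by

$$B_1=\begin{pmatrix}|u_1|-q^{3/2}&-qh\\-qh&q^{3/2}\end{pmatrix},$$

which is positive definite for small $q$. This adds $(\tau X,-\tau Y)$ to the field (12), where $\tau=q^{3/2}/\omega=O(q)$.

The new linear part has eigenvalues $\pm\mathrm i\sqrt{1-\tau^2}$. A linear change of variables $I+O(\tau)$ turns it into a rotation. The second and third derivatives of (12) at the origin stay bounded as $q\to0$. Hence the new coefficient satisfies

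$$16A=-\sigma\omega\Lambda(q)+O(q).$$

Since $\omega\sim|u_2|\sqrt q$, this is negative for small $q$. Fix such a $q$. For small $\eta>0$, the matrix $B=B_1-\eta I$ is positive definite and gives a stable cycle. **Q.E.D.**

The sign condition in Lemma 3(b) involves third derivatives, over which an arbitrary noise gives us no control. The next lemma shows that boundedness alone forces it to hold somewhere.

**Lemma 4** *Let $u:R^2\to R$ be smooth, bounded and nonconstant. There are a point and an orthonormal frame at which $u_2\ne0$ and $u_1\Lambda(0)<0$.*

**Proof:** Suppose not. Then

$$\Phi=u_1u_2(u_2u_{111}-u_{11}u_{12})\ge0$$

at every point and in every orthonormal frame.

At a point with $p=\|\nabla u\|>0$, take the frame whose first vector is $\nabla u/p$, and rotate it by an angle $\theta$. In the rotated frame, $u_1=p\cos\theta$ and $u_2=-p\sin\theta$. The $\theta$-derivatives of $u_{11}$ and $u_{12}$ are $2u_{12}$ and $u_{22}-u_{11}$. With derivatives on the right taken at $\theta=0$, we obtain

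$$\Phi(\theta)=p^2u_{11}u_{12}\,\theta+p^2\big[pu_{111}+2u_{12}^2+u_{11}(u_{22}-u_{11})\big]\theta^2+O(\theta^3).$$

Since $\Phi(\theta)+\Phi(-\theta)\ge0$, the bracket is nonnegative.

Now follow an integral curve of the unit field $\nabla u/p$, with arc length $s$. Its tangent turns at the rate $u_{12}/p$. Along the curve we therefore have $p'=u_{11}$ and $p''=u_{111}+2u_{12}^2/p$. The inequality for the bracket becomes

$$p''+c(s)\,p'\ge0,\qquad c=(u_{22}-u_{11})/p .$$

So $p'(s)\exp\big(\int_0^sc\big)$ is nondecreasing. If $p'(0)\ge0$, then $p(s)\ge p(0)$ for $s\ge0$. If $p'(0)<0$, the same holds for $s\le0$.

In the corresponding direction, the curve has unit speed and stays in the closed set $\{\|\nabla u\|\ge p(0)\}$, so it continues forever. Along it, $du/ds\ge p(0)>0$. This contradicts the boundedness of $u$. **Q.E.D.**

We can now state the main result. Let $\ell(s)=\ln(1+\exp s)$ be the logistic loss.

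**Theorem 4 (Convergence)** *Let $n\ge2$ and let the noise satisfy (N1) and (N2). Fix $\lambda>0$ and $\alpha\in R$.*

*(a) If the noise is projective, every loss has an objective function $V$. With probability one, $V(x(t))$ converges and $\nabla V(x(t))\to0$.*

*(b) If the noise is not projective, there is a smooth compactly supported loss for which $\dot x=-G(x)$ has a stable cycle.*

*(c) If the noise is not projective and $n\ge3$, a stable cycle also occurs for a convex loss of the form*

$$F(x)=\sum_{j=1}^{2n+1}c_j\,\ell(\zeta_j^Tx+d_j),\qquad c_j>0. \tag{13}$$

*The losses in (b) and (c) have no objective function. For them, (10) holds with positive probability for every $x(0)$, every $S_L>0$ and all step sizes as in Section 2.*

**Proof:** Part (a) follows from Theorem 2 and Lemma 1 with $W=V$.

Suppose the noise is not projective. Then there are a unit vector $\zeta$ and points $x',x''$ with $\zeta^Tx'=\zeta^Tx''$ at which the laws of $\zeta^T\tilde x$ differ.

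Let $\phi=\ell'$ be the sigmoid function. The numbers $E[\phi(Y-c)]$, $c\in R$, determine the law of a real random variable $Y$. Indeed, they are the tail probabilities of $Y$ plus an independent logistic variable, whose characteristic function $\pi s/\sinh(\pi s)$ has no zeros.

We first construct a smooth function $L$ with bounded Hessian such that

$$\dot x=-E_x[\nabla L(\tilde x)] \tag{14}$$

has a stable cycle.

*Step 1: the case $n\ge3$.* Choose $c$ so that $U(x)=E_x[\phi(\zeta^T\tilde x-c)]$ takes different values at $x'$ and $x''$. Since $n\ge3$, there is an affine plane through both points that is orthogonal to $\zeta$. The restriction $u$ of $U$ to this plane is smooth, bounded and nonconstant.

By Lemmas 4 and 3(b), we can choose an origin $x_0$ and an orthonormal frame $v_1,v_2$ in the plane, a sign $\sigma$ and a positive definite $B$, such that (11) has a stable cycle. Write $x=x_0+z_1v_1+z_2v_2+w$, with $w$ orthogonal to $v_1$ and $v_2$. For $\delta,M>0$, define

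$$L(x)=\frac12z^TBz-\sigma u(0)z_1+\frac M2\|w\|^2+\frac1\delta\,\ell\big((\zeta+\sigma\delta v_1)^Tx-c\big). \tag{15}$$

Put $U_\delta(x)=E_x[\phi((\zeta+\sigma\delta v_1)^T\tilde x-c)]$. By (N1), the noise does not change the mean gradient of a quadratic function. So (14) reads

$$\dot z=-Bz-\sigma\,(U_\delta(x)-u(0))\,e_1,\qquad\dot w=-Mw-\delta^{-1}U_\delta(x)\,\zeta .$$

By (N2), $U_\delta\to U$ in $C^1$ on balls as $\delta\to0$. By (F1), we can fix $\delta$ so small that the first equation, with $w=0$, has a stable cycle. By (F2), the full system has one for large $M$.

*Step 2: the case $n=2$.* Use orthonormal coordinates with $\zeta=e_1$. Let $\mathcal F$ be the linear span of the translates of $\phi$. For $f\in\mathcal F$, put $u(x)=E_x[f(\tilde x_1)]$. We claim that, for some $f$, Lemma 3(a) applies at some point $x_0$.

Suppose not. Then for every $f$, the polynomial $\Lambda(q)$ vanishes identically wherever $u_2\ne0$. At such points its three coefficients give

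$$u_2u_{111}=u_{12}u_{11},\qquad u_2u_{122}=u_{12}(u_{11}+u_{22}),\qquad u_{12}u_{22}=0. \tag{16}$$

On the open set $\{u_2u_{12}\ne0\}$, we obtain in turn $u_{22}=0$, $u_{122}=0$ and $u_{11}=0$. Hence $\nabla u_{12}=0$ there. This set is dense in $\{u_{12}\ne0\}$, so $\nabla(u_{12}^2)=0$ on the whole plane. Thus $u_{12}$ is constant, and the constant is zero because $u$ is bounded.

Therefore $u=h_1(x_1)+h_2(x_2)$. If $h_2$ is not constant, the first identity in (16) gives $h_1'''=0$, and the bounded function $h_1$ is constant. So for each $f$, the function $u$ depends on $x_1$ alone or on $x_2$ alone.

A vector space is not the union of two proper subspaces, so the same alternative holds for all $f\in\mathcal F$. The law of $\tilde x_1$ then depends on $x_1$ alone or on $x_2$ alone. The first case contradicts the choice of $\zeta$, and the second contradicts $E_x[\tilde x_1]=x_1$. This proves the claim.

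Take $z=x-x_0$, take $\sigma$ and $B$ from Lemma 3(a), and put

$$L(x)=\frac12z^TBz-\sigma u(x_0)z_1+\sigma\int_0^{x_1}f(s)\,ds .$$

Then (14) is exactly (11) centered at $x_0$, so it has a stable cycle.

*Step 3: from $L$ to a loss.* By (N2) and (F1), the cycle persists when $L$ is replaced by a smooth $L_1$ with $|\nabla L_1-\nabla L|_1$ small enough.

For (b), take $L_1(x)=\chi(x/R)L(x)$, where $\chi$ is smooth, compactly supported and equal to one on the unit ball. The difference $\nabla L_1-\nabla L$ vanishes for $\|x\|\le R$. Elsewhere it is $O(\|x\|)$ with derivative $O(1)$, uniformly for $R\ge1$. So $|\nabla L_1-\nabla L|_1=O(1/R)$.

For (c), the quadratic part of (15) has a positive definite Hessian. Up to a constant, it equals $\frac12\sum_{j=1}^ns_j^2$ for affine functions $s_j$ of $x$. Replace each $s^2/2$ by

$$2\epsilon^{-2}\big(\ell(\epsilon s)+\ell(-\epsilon s)\big),$$

whose derivative is $2\epsilon^{-1}\tanh(\epsilon s/2)$. This changes the first derivative by at most $\epsilon s^2/2$ and the second by at most $\epsilon^2s^2/4$. The resulting $L_1$ has the form (13), and $|\nabla L_1-\nabla L|_1=O(\epsilon)$.

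In both cases, put $F=kL_1$. By (3),

$$G(x)/k=E_x[\nabla L_1(\tilde x)]+(\lambda x+\alpha e)/k .$$

This field is smooth by (N2). By (F1), $\dot x=-G(x)$ has a stable cycle for large $k$. A gradient flow has no nonconstant periodic orbit, so no objective function exists. Lemma 2 gives (10). **Q.E.D.**

By Theorem 3(b), parts (b) and (c) apply to every nonadditive noise satisfying (N1) and (N2) that leaves two weights uncorrelated. Examples are randomly dropped and rescaled connections, and independent random gains for two or more neurons or layers. Another example is (2) with any $S_M>0$. The loss in (b) is bounded, Lipschitz and smooth, so it meets the assumptions of [3].

The restriction $n\ge3$ in (c) is necessary. Let $n=2$ and $\tilde x_i=a_ix_i$, with independent, bounded, nonconstant gains $a_i\ge0$ of mean one. This noise is not projective. Yet for every convex loss,

$$\mathrm{div}\,G=\sum_iE[a_iF_{ii}(\tilde x)]+2\lambda>0,$$

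and Bendixson's criterion excludes periodic orbits.

Unbiasedness cannot be dropped either. Let $\tilde x=Jx$, where $J$ is a positive diagonal matrix that is not a multiple of $I$. This noise is not projective. With $L=F+\frac\lambda2\|x\|^2+\alpha e^Tx$, the mean of $g$ is $(\nabla L)(Jx)$. The function $L(Jx)$ strictly decreases along every nonconstant mean trajectory, so there is no cycle.

## 4. CONCLUSION

We have determined how far the objective function and stationarity theorems of [3] can be extended. For their noise, a Lipschitz $C^3$ loss has an objective function only if it is separable. Among noise models satisfying (N1) and (N2), both theorems hold for all losses with bounded first and second derivatives exactly when the noise is projective. For independently perturbed weights this means additive noise. For Gaussian noise it means additive noise together with one shared gain. Every other noise in this class makes learning cycle on some loss with positive probability, and on a convex logistic loss when $n\ge3$.

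The loss we construct depends on the noise and may be badly conditioned. Our result is therefore compatible with guarantees in which the noise is small relative to a given loss. Biased noise, and noise that is not smooth in the weights, such as stochastic rounding, lie outside our classification.
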